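# Rapidly mixing random fields need not be functions of independent variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether the mixing random fields for which frequency polygons and kernel estimators are studied can be built from independent variables. In general they cannot. For every dimension $N\ge1$, density $f$, $A\ge2$ and $0<\varepsilon<1/2$, we construct a strictly stationary field on $\mathbb Z^N$ with marginal density $f$ and two properties. First, any two finite sets $S,S'$ at distance $d\ge1$, interlaced or not, have strong mixing coefficient at most $C\min\{|S|,|S'|\}\exp(-(\log d)^A)$. Second, under every coupling with a finitely dependent field, the two fields fall on opposite sides of the median at an expected proportion at least $1/2-\varepsilon$ of the sites of a large rectangle. The field is therefore not a shift-equivariant function of i.i.d. variables. This answers negatively, at every polynomial rate, the version of Ornstein's question for the mixing conditions of Neaderhouser and Takahata. Exponential rates and mixing bounds without a cardinality factor are not treated.

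**Keywords:** random field, strong mixing, Bernoulli property, coupling, frequency polygons.

## 1 Introduction

We study how close to independence the random fields of nonparametric spatial statistics really are. Carbon (2007) showed that, for such fields, the frequency polygon attains the integrated mean square error and the uniform rate of the i.i.d. case. His uniform rate comes from cutting the sample into blocks and replacing one real statistic of each block by an independent copy. One may hope that the blocks themselves can be made independent by altering few observations, or that the field is a function of independent variables. We show that both hopes are false.

Let $\{X_{\mathbf i}\}$ be a strictly stationary field on $\mathbb Z^N$, $N\ge1$. For $\sigma$-fields $\mathcal A,\mathcal A'$ put
$$\alpha(\mathcal A,\mathcal A')=\sup\{|P(B\cap B')-P(B)P(B')|:\ B\in\mathcal A,\ B'\in\mathcal A'\}.$$
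Write $X_S$ for the restriction of the field to $S$, and also for the $\sigma$-field it generates. The usual hypothesis is that, for all finite sets $S,S'$,
$$\alpha(X_S,X_{S'})\le h(|S|,|S'|)\,\varphi(\operatorname{dist}(S,S')),\tag{1}$$
where $\varphi(t)=O(t^{-\rho})$ for a sufficiently large $\rho$, and either
$$h(n,m)\le\min\{n,m\}\tag{2}$$
or
$$h(n,m)\le C(n+m+1)^k\quad\text{for some }k\ge1.\tag{3}$$
These are the conditions of Neaderhouser (1980) and Takahata (1983), and (2) implies (3). They are used in Tran (1990), Carbon, Tran and Wu (1997) and Carbon (2007). Related coefficients appear in Bolthausen (1982) and El Machkouri (2013).

A second body of work, following Wu (2005) and El Machkouri, Volný and Wu (2013), starts from a representation
$$X_{\mathbf i}=\Theta\big((e_{\mathbf i+\mathbf j})_{\mathbf j\in\mathbb Z^N}\big),\qquad e_{\mathbf j}\text{ i.i.d.},\ \Theta\text{ measurable}.\tag{4}$$
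Every field isomorphic to a Bernoulli shift has such a representation. In the 1970s Ornstein asked whether every strongly mixing stationary finite-state sequence is isomorphic to a Bernoulli shift. Bradley (2005, Question 4) records the question and also raises it for interlaced sets.

Positive results were obtained under absolute regularity by Friedman and Ornstein (1970), under a superexponential rate by Martin (1974), and for spatially mixing Markov fields by Spinka (2020). Non-Bernoulli processes with the Kolmogorov property were found by Ornstein (1973), Kalikow (1982) and, among Markov fields, Hoffman (1999). Dolgopyat, Dong, Kanigowski and Nándori (2022) constructed non-Bernoulli systems with arbitrarily fast polynomial decay of correlations for smooth observables. Condition (1) concerns arbitrary events on interlaced sets. We know of no published non-Bernoulli example satisfying (1) and (2) with $\rho>N$.

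We obtain fields satisfying (1) and (2) with
$$\varphi(t)=C\exp\big(-(\log^+t)^A\big),\tag{5}$$
where $A\ge2$ is arbitrary and $\log^+t=\max\{\log t,0\}$. They have any prescribed marginal density and admit no representation (4). Moreover, on a large rectangle, no finitely dependent field predicts the side of the median on which $X_{\mathbf i}$ falls with average accuracy above $1/2+\varepsilon$. The field depends on $\varepsilon$, but not on the range of dependence of the competitor. The precise statement is Theorem 6.1. We make no claim about the case $h\equiv1$, about Rosenblatt's coefficient between two half-lines, or about exponential rates.

As in Ornstein's example, the construction repeats long words at infinitely many scales. When $\rho>N$, however, (1) and (2) force two interlaced, macroscopically separated parts of a box to be nearly independent. They must not both learn the repeated words, or even the grid on which the words are placed.

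We hide the words by a noise that remains effective when many copies are compared. This uses Gaussian smoothing modulo a lattice, as in Micciancio and Regev (2007). We hide the grid by scattering a Poisson number of copies of each word. Klatt, Kim and Torquato (2020) showed that random displacements can remove a lattice from the diffraction pattern. We need a total variation bound, and prove one in a convolution algebra, in the manner of Le Cam (1960). The obstruction to (4) is the classical failure of extremality; see Marton and Shields (1994) and Austin (2018).

Section 2 contains the general lemmas. Section 3 studies one layer of copying. Section 4 composes infinitely many layers and finds the mixing rate. Section 5 bounds the distance to finitely dependent sequences. Section 6 passes to random fields and returns to frequency polygons.

We write $\mathbb T=\mathbb R/\mathbb Z$, identified with $[0,1)$. For $T\subset\mathbb Z$, the set of integers within distance $r$ of $T$ is $T^{[r]}$. A field is *$\nu$-dependent* if its restrictions to sets at distance greater than $\nu$ are independent; stationarity is not required. The letter $H$ denotes Shannon entropy, $\|\cdot\|$ is the $\ell^1$ norm, and $C$ is a constant that may change between occurrences.

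## 2 Preliminaries

The first three lemmas are known. For the first, see Bradley (2005, Section 5).

**Lemma 2.1** *If the $\sigma$-fields $\mathcal A_j\vee\mathcal A'_j$, $1\le j\le k$, are independent, then*
$$\alpha\Big(\bigvee_j\mathcal A_j,\bigvee_j\mathcal A'_j\Big)\le\sum_j\alpha(\mathcal A_j,\mathcal A_j').$$

The second is the coupling of Marton (1986), applied to blocks.

**Lemma 2.2** *Let $Z_1,\dots,Z_n$ be $\nu$-dependent with values $\pm1$. Let $W$ take finitely many values and let $1\le p\le n$ be an integer. On an extension of the probability space there is $Z^*\in\{-1,0,1\}^n$, independent of $W$, such that*
$$\frac1n\sum_{i=1}^nE|Z_i-Z_i^*|\le\frac{2\nu}p+2\Big(\frac{pH(W)}n\Big)^{1/2}.$$

**Proof.** Cut $[1,n]$ into $k\le2n/p$ intervals of length $p$, the last possibly shorter. Discard the first $\nu$ sites of each. The remaining blocks $B_1,\dots,B_k$ of $Z$ are independent.

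Generate $W$, and then successively the pairs $(B_l,B_l^*)$. At each step use a maximal coupling of the conditional law of $B_l$ given $(W,B_1,\dots,B_{l-1})$ with its unconditional law.The law of $(B_l^*)_l$ given $W$ is always the same product law. By Pinsker's inequality, $P(B_l\ne B_l^*)\le(I_l/2)^{1/2}$, where $I_l=I(B_l;W\mid B_1,\dots,B_{l-1})$. Also $\sum I_l\le H(W)$. Put $Z_i^*=0$ at the discarded sites. Then $\sum E|Z_i-Z_i^*|\le k\nu+2p(kH(W)/2)^{1/2}$. $\square$

The third is a form of the selection bound of Russo and Zou (2016).

**Lemma 2.3** *Let $\Delta$ be a discrete random variable. For each of its values $\delta$, let $\Phi_\delta$ be a random variable with $|\Phi_\delta|\le n$ and $Ee^{t\Phi_\delta}\le e^{nt^2/2}$ for all $t>0$. Then $E\Phi_\Delta\le(2nH(\Delta))^{1/2}$.*

**Proof.** If $\pi$ is the law of $\Delta$, Jensen's inequality gives
$$tE\Phi_\Delta-H(\Delta)=E\log\big(\pi(\Delta)e^{t\Phi_\Delta}\big)\le\log\sum_\delta\pi(\delta)Ee^{t\Phi_\delta}\le nt^2/2.$$
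Optimize in $t$. $\square$

We now define the noise. Fix $R>0$ and a finite subgroup $\Gamma$ of $\mathbb T^K$. A *copy* of a word $w\in\mathbb T^K$ is $w+c+g$. Here the *mask* $c$ is uniform on $\Gamma$, and the *noise* $g$ has law $\mathcal N(0,R^{-2}I_K)$. All masks and noises are drawn independently.

**Lemma 2.4** *For all large $K$ there is a group $\Gamma$ with $\log|\Gamma|\le2K^{1/2}\log K$ and the following property. Let $w_1,\dots,w_k$ be independent uniform words, each having a fixed number of copies, at most $K^{1/4}$. Let $B$ be an event determined by the copies and by further independent variables. Then*
$$E\,|P(B\mid w_1,\dots,w_k)-P(B)|\le\exp(-K^{1/4}/R^2).$$

**Proof.** Put $t=\lceil K^{1/2}\rceil$. Each $u\in\mathbb Z^K$ with $|u|^2\le t$ is a sum of $t$ vectors, each zero or plus or minus a basis vector. So there are at most $(2K+1)^t$ such $u$.

Take a prime $q$ between $(2K+1)^t$ and twice that number. For $v$ uniform in $(\mathbb Z/q\mathbb Z)^K$, each such $u\neq0$ satisfies $u\cdot v\equiv0$ with probability $1/q$. Fix a $v$ for which none does, and let $\Gamma$ be generated by $v/q$.

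Consider the copies $w+c_j+g_j$, $1\le j\le n$, of one word, and let $\bar g$ be the mean of the $g_j$. The copies are determined by $w+c_1+\bar g$ and by the differences $c_j-c_1$ and $g_j-\bar g$. These differences are independent of $(w,c_1,\bar g)$.

Discard the words without copies. Then $P(B\mid w_1,\dots,w_k)$ is the convolution of a $[0,1]$-valued function with the product of the laws of the variables $c_1+\bar g$. The Fourier coefficient of one such law at $u$ is
$$\mathbf 1\{u\cdot v\equiv0\}\exp\big(-2\pi^2|u|^2/(nR^2)\big).$$
For $u\ne0$ this is at most $\exp(-K^{1/4}/R^2)$. Parseval's identity completes the proof. $\square$

The next lemma shows that a thinned and scattered lattice forgets its phase. Its error is linear in the length observed.

**Lemma 2.5** *Let $G_x$, $x\in\mathbb R$, be probabilities on a countable set with a distinguished element $\varnothing$, called void. Assume that:*

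- *$x\mapsto G_x$ is $r\ge1$ times continuously differentiable in $\ell^1$, with $\|G_x^{(k)}\|\le b^k$ for $1\le k\le r$;*
- *$G_x(\varnothing)\ge\kappa$ for some $\kappa\in(0,1)$;*
- *$G_x(\varnothing)=1$ outside an interval of length $l$.*

*Let $L\ge1$ satisfy $rbL\le10^{-5}\kappa^2$. Draw independently from $G_{\theta+jL}$, $j\in\mathbb Z$, and let $\Pi(\theta)$ be the law of the multiset of non-void outcomes. Then, for all $\theta,\theta'$,*
$$\|\Pi(\theta)-\Pi(\theta')\|\le3(l+1)4^{-r}.$$

**Proof.** Under the convolution induced by union, the summable signed measures on finite multisets form a commutative Banach algebra. Identify the void outcome with its unit $1$. Put $G_j=G_{\theta+jL}$. Then $\Pi(\theta)=\prod_jG_j$, and at most $l+1$ factors differ from $1$.

Define the truncated logarithm $\ell(x)=-\sum_{k=1}^r(1-G_x)^k/k$. It satisfies $G'=G\ell'+G'(1-G)^r$. Hence, with $s(\theta)=\sum_j\ell(\theta+jL)$,
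$$\Pi'(\theta)=\Pi(\theta)s'(\theta)+\sum_jG_j'\,(1-G_j)^r\prod_{i\ne j}G_i.\tag{6}$$

The derivatives of the $L$-periodic function $s$ have mean zero. Therefore $\sup\|s^{(k)}\|\le L\sup\|s^{(k+1)}\|$ for $1\le k<r$. Leibniz's rule gives $\|\ell^{(r)}\|\le2^{r+1}(rb)^r$. Thus
$$L\|s'\|\le2(l+1)(2rbL)^r\le2(l+1)4^{-r}.\tag{7}$$

For the last sum in (6), let $n=\lfloor64/\kappa\rfloor$. Write $G_j=\kappa+(1-\kappa)\tilde G$, where $\tilde G$ is a probability. By the binomial expansion, $\|G_j^n-G_j^{n+1}\|$ is at most the $\ell^1$ distance between $\mathrm{Bin}(n,1-\kappa)$ and $\mathrm{Bin}(n+1,1-\kappa)$. With $\beta\sim\mathrm{Bin}(n+1,\kappa)$, this distance is
$$E\Big|\frac{\beta}{(n+1)\kappa}-1\Big|\le((n+1)\kappa)^{-1/2}\le\frac18.$$

Split $j+1,\dots,j+rn$ into $r$ groups of $n$ indices. For each group $\mathcal I$,
$$\Big\|(1-G_j)\prod_{i\in\mathcal I}G_i\Big\|\le\frac18+2\sum_{i\in\mathcal I}\|G_i-G_j\|\le\frac18+2rn^2Lb\le\frac14.$$
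So the last sum in (6) has norm at most $(l+1)b\,4^{-r}$. With (7), this gives $L\|\Pi'\|\le3(l+1)4^{-r}$. Since $\Pi$ is $L$-periodic, the lemma follows. $\square$

## 3 One layer of random copying

Fix $A\ge2$. A layer has integer parameters $R\ge2$ and $K\ge\exp(100R^2)$. Put
$$\lambda=R^2,\quad L=RK,\quad F=\lceil\exp((\log K)^{A+1})\rceil,\quad F^+=\lceil\exp((4\log F)^{A+1})\rceil.$$
Note that $R\le\lambda\le e^\lambda\le K^{1/100}$. For every fixed $k$, as $K\to\infty$,
$$K^k=o(F),\qquad F^k=o(F^+),\qquad(\log F^+)^k=o(K).\tag{8}$$
We always take $K$ above a threshold depending only on $A$, so that the inequalities drawn from (8) hold.

Let $\psi$ be the density of $\Xi=\sum_{j\ge1}\Xi_j/(2j^2)$, where the $\Xi_j$ are independent and uniform on $[-1,1]$. It is smooth, bounded by $1$ and supported in $[-0.9,0.9]$. Differentiating the first $k$ convolution factors gives $\int|\psi^{(k)}|\le(2k^2)^k$.

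Let $Q_x$ be the law of $\lfloor x+F\Xi\rfloor$. It is supported within distance $F$ of $x$, and
$$Q_x(i)\le\frac1F,\qquad\int Q_x(i)\,dx=1,\qquad\|Q_x^{(k)}\|\le\Big(\frac{2k^2}F\Big)^k.\tag{9}$$
The function $x\mapsto Q_x(i)$ has variation at most $2/F$. So, for all $\theta$ and $i$,
$$\frac1{2L}\le\sum_jQ_{\theta+jL}(i)\le\frac2L.\tag{10}$$

The layer turns an input $Y\in\mathbb T^{\mathbb Z}$ into an output $V\in\mathbb T^{\mathbb Z}$ in five steps. Every random choice uses fresh randomness, independent of $Y$.

1. *Breaks.* Each integer is a break with probability $1/F^+$. Let $\chi$ be the convolution of $F^{-1}\psi(\cdot/F)$ with the indicator of the set of reals at distance greater than $2F$ from all breaks. Then $\chi=0$ within $F$ of a break, and $\chi=1$ at distance at least $3F$ from all breaks.

2. *Parents.* For each interval between consecutive breaks, draw a *phase* $\theta$ uniformly in $[0,L)$. Each point $x$ of $\theta+L\mathbb Z$ in that interval becomes a parent with probability $\chi(x)$.

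3. *Families.* With probability $1-1/R$, the parent $x$ receives an *address* drawn from $Q_x$. It also receives a Poisson$(\lambda)$ number of *children*, whose positions are drawn from $Q_x$. Its *family* is the list of the address, if any, and these positions. The family is void if it has neither. Otherwise it is *located* at its first entry.

4. *Words.* If a family has address $a$ and no other family has an address at distance less than $K$ from $a$, it *reads* the word $(Y_a,\dots,Y_{a+K-1})$. Any other family receives a fresh uniform word.

5. *Output.* Each child carries a copy of its family's word, with $\Gamma$ as in Lemma 2.4, and a priority uniform on $[0,1]$. A child at $z$ *covers* the sites $z,\dots,z+K-1$ with the coordinates of its copy. The value $V_i$ is supplied by the covering child of highest priority. If no child covers $i$, it is a fresh uniform variable attached to $i$.

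If the child supplying $V_i$ is at $z$ and its family reads at $a$, we say that $i$ *inherits* from the site $a+i-z$. That site is within $2F$ of $i$.

Let $\mathcal G(T)$ be the $\sigma$-field generated by the fresh variables of the sites in $T$ and by the multiset of families located in $T$, with their fresh words, masks, noises and priorities. The parents' positions are not part of these data. By construction,
$$V_T\text{ is determined by }Y_{T^{[3F]}}\text{ and }\mathcal G(T^{[3F]}).\tag{11}$$

The layer preserves strict stationarity, and it preserves uniform one-dimensional marginals. Parents have intensity at most $1/L$, so that
$$E\sum_{x\text{ parent}}Q_x(i)\le1/L.\tag{12}$$

For finite $T$, let $\tau(Y,T)$ be the total variation distance, as a supremum over events, between the law of $Y_T$ and the uniform law on $\mathbb T^T$. Put $T^-=T-\{0,\dots,K-1\}$. Call $T$ *spoiled* if two children of one parent both lie in $T^-$.

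**Lemma 3.1**

*(i) A given site inherits with probability at least $1-7/R$.*

*(ii) The set $T$ is spoiled with probability at most $|T|^2K^2/F$.*

*(iii) $\tau(V,T)\le\tau(Y,T^{[3F]})+|T|^2K^2/F$.*

**Proof.** (i) A break lies within $7F$ of the site with probability at most $15F/F^+\le1/R$. If none does, the parents within $4F$ of the site form a full lattice. By (10), the site is then uncovered with probability at most $e^{-\lambda K/(2L)}\le1/R$. Given the children and priorities, the supplying family has no address with probability $1/R$. It has a rival address with probability at most $4K/L=4/R$.

(ii) By (9) and (12), the expected number of such pairs of children is at most
$$\lambda^2E\sum_xQ_x(T^-)^2\le\lambda^2\,\frac{K|T|}F\,\frac{K|T|}L\le\frac{|T|^2K^2}F.$$

(iii) By (11), at a cost of $\tau(Y,T^{[3F]})$ we may suppose $Y$ i.i.d. uniform. The blocks read are disjoint, so the words are independent and uniform given the families. If $T$ is not spoiled, distinct sites of $T$ use distinct coordinates of these words, or fresh variables. Then $V_T$ is uniform, and (ii) gives the result. $\square$

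A *record* is a map from families to a countable set that sends the void family to a void element. A lattice point that is not a parent has void record.

**Lemma 3.2** *Fix a record and a function $\chi$ as in Step 1, or $\chi\equiv1$. Let $J$ be an interval of length $l$, and suppose that points near its endpoints always have void record. Consider the multiset of non-void records produced by $J\cap(\theta+L\mathbb Z)$. Changing $\theta$ changes its law by at most $3(l+1)4^{-K}$ in $\ell^1$.*

**Proof.** Let $G^0_x$ be the law of the family of a parent at $x$, and put $G_x=\chi(x)G^0_x+(1-\chi(x))\delta_\varnothing$. Then $G_x(\varnothing)\ge e^{-\lambda}/R\ge1/K$.

For $1\le k\le K$, the $k$-th derivatives of $\chi$ and $Q_x$ are bounded by $b_0^k$, where $b_0=2K^2/F$. The measure $\chi G^0$ is a mixture, over a Poisson$(\lambda)$ variable $n$, of products of $n+2$ factors obeying these bounds. Therefore
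$$\|G^{(k)}_x\|\le\big(1+E(n+2)^k\big)b_0^k\le2\,k!\,e^{2+2\lambda}b_0^k\le(2K^4/F)^k.$$
These properties survive taking the image under the record and declaring the outcome void outside $J$. Apply Lemma 2.5 with $r=K$, $\kappa=1/K$ and $b=2K^4/F$, as (8) permits. $\square$

The next lemma needs no mixing assumption on the input. It only requires the input to look uniform near one of the two sets.

**Lemma 3.3** *If $T,T'$ are finite and $\operatorname{dist}(T,T')\ge K$, then*
$$\alpha(V_T,V_{T'})\le\tau(Y,T^{[3F]})+12F|T|/F^+.$$

**Proof.** Let $\mathcal H$ be generated by $Y$, the breaks, the parents, their addresses and their words. Given $\mathcal H$, the marked children of the different parents form independent Poisson processes. Since $T^-$ and $(T')^-$ are disjoint, $V_T$ and $V_{T'}$ are conditionally independent. So, for events $B$ of $V_T$ and $B'$ of $V_{T'}$, and any constant $\pi_0\in[0,1]$,
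$$|P(B\cap B')-P(B)P(B')|\le E|\Psi-\pi_0|,\qquad\Psi=P(B\mid\mathcal H).$$

Let $\mathcal P$ be the set of parents within $F+K$ of $T$; then $E|\mathcal P|\le F|T|$. The variable $\Psi$ is a fixed function of $\mathcal P$ and of the words of these parents. Those words involve $Y$ only on $T^{[3F]}$. At a cost of $\tau(Y,T^{[3F]})$, we may therefore compute $E|\Psi-\pi_0|$ with an i.i.d. uniform input.

Given $\mathcal P$ and the positions of the children, the words are now independent and uniform. A parent has more than $K^{1/4}$ children with probability at most $\exp(2\lambda-K^{1/4})$. Put $\bar\Psi=P(B\mid\mathcal P)$. Apply Lemma 2.4 conditionally and average over the children. This gives
$$E|\Psi-\bar\Psi|\le(1+F|T|)\exp(-K^{1/5}).$$

Take as record of a family the list of its children in $T^-$. Since the words are i.i.d., $\bar\Psi$ is the conditional mean of a $[0,1]$-valued function of the multiset of records.

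With probability at least $1-11F|T|/F^+$, there is no break within $5F$ of $T$. In that case the parents in each component $J$ of the real $2F$-neighborhood of $T$ form a full lattice, with some phase $\theta_J$. Let $\pi_0$ be the value of $\bar\Psi$ when every $\theta_J$ is $0$. Applying Lemma 3.2 to one component at a time gives $|\bar\Psi-\pi_0|\le15F|T|4^{-K}$.

Add the errors and use (8). $\square$

At larger distances, all the data used by the layer decouple.

**Lemma 3.4** *If $T,T'$ are finite and $d=\operatorname{dist}(T,T')\ge30F$, then*
$$\alpha(\mathcal G(T),\mathcal G(T'))\le|T|\,3^{-K}\exp\big(-d/(6F^+)\big).$$

**Proof.** Let $O$ be the open $d/2$-neighborhood of $T$ in $\mathbb R$. Its boundary has at most $2|T|$ points, each at distance at least $d/2$ from $T\cup T'$. Cut $\mathbb R$ into *pieces* at the breaks and at these points.

Modify the layer by giving every piece its own independent phase, leaving $\chi$ unchanged. The families located in $T$ now depend only on the breaks, phases and choices in $O$. Those located in $T'$ depend only on the ones outside $O$. So the two $\sigma$-fields are independent in the modified layer.

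Condition on the breaks, and use the same phases in both layers on the pieces with no endpoint in $\partial O$. At most $4|T|$ pieces remain. Take as record the family itself when it is located in $T\cup T'$, and void otherwise. This record is void near the ends of every piece, so Lemma 3.2 applies.

A remaining piece produces nothing unless its length is at least $d/3$. Its length is at most the distance $\Lambda$ from its endpoint in $\partial O$ to the next break in the appropriate direction. Also $P(\Lambda\ge t)\le2e^{-t/F^+}$. The laws of the recorded families in the two layers therefore differ by at most
$$12|T|4^{-K}\max E\big[(\Lambda+1)\mathbf 1\{\Lambda\ge d/3\}\big]\le C|T|4^{-K}F^+e^{-d/(6F^+)},$$
where the maximum is over endpoints and directions.

Adding the independent marks does not increase this distance. A law within $\delta$ of a product law has mixing coefficient at most $3\delta$. The result follows from (8). $\square$

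## 4 Mixing rate of the limit sequence

Fix an even integer $R_0\ge2$ and put $R_m=2^mR_0$. Choose $K_1\ge\exp(100R_1^2)$ large. Let layer $m$ have parameters $(R_m,K_m)$, and define $K_{m+1}=F_m^4$. Then $K_m\ge\exp(100R_m^2)$ for all $m$, and
$$F_m^+=F_{m+1},\qquad3\sum_{j\le m}F_j\le4F_m,\qquad30F_m\le K_{m+1}.\tag{13}$$

**Lemma 4.1** *There are stationary laws $\mu_m$ on $\mathbb T^{\mathbb Z}$, $m\ge0$, with uniform one-dimensional marginals, such that layer $m$ maps $\mu_m$ to $\mu_{m-1}$, and*
$$\tau(\mu_m,T)\le|T|^2F_{m+1}^{-1/2}.\tag{14}$$

**Proof.** Apply layers $M,M-1,\dots,m+1$ in turn to an i.i.d. uniform sequence, and call the resulting law $\mu_{m,M}$. It satisfies (14) by downward induction on $m$, using Lemma 3.1(iii) and
$$(7F_m)^2F_{m+1}^{-1/2}+K_m^2/F_m\le F_m^{-1/2}.$$

Let $M'>M$. By (11) and (13), the restrictions of $\mu_{m,M'}$ and $\mu_{m,M}$ to $T$ differ by at most
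$$\tau(\mu_{M,M'},T^{[4F_M]})\le(9F_M|T|)^2F_{M+1}^{-1/2}.$$
This tends to $0$, so the finite-dimensional laws converge in total variation. Their limits define $\mu_m$. The stated properties pass to the limit by (11). $\square$

From now on $U$ has law $\mu_0$. For any $M$, it can be realized by applying independent layers $M,\dots,1$ to an input of law $\mu_M$.

**Theorem 4.1**

*(i) There is $C$ such that, for all finite $S,S'\subset\mathbb Z$ at distance $d\ge1$,*
$$\alpha(U_S,U_{S'})\le C\min\{|S|,|S'|\}\exp(-(\log d)^A).$$

*(ii) For $i\ne j$, the pair $(U_i,U_j)$ has a density bounded by $R_1^2$.*

**Proof.** (i) Assume $|S|\le|S'|$. By enlarging $C$, we may assume $3K_m\le d<3K_{m+1}$ for some $m\ge1$. Put $T=S^{[K_m]}$ and $T'=(S')^{[K_m]}$. Then $|T|\le3K_m|S|\le d|S|$ and $\operatorname{dist}(T,T')\ge d/3\ge K_m$.

Let $V$ be the output of layer $m$. By (11) and (13), $U_S$ is determined by $V_T$ and the $\sigma$-fields $\mathcal G_j(T)$ of the layers $j<m$. The same holds for $S'$ and $T'$. Lemmas 2.1, 3.3 and 3.4, with (14), give
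$$\alpha(U_S,U_{S'})\le\frac{(7F_m|T|)^2}{F_{m+1}^{1/2}}+\frac{12F_m|T|}{F_{m+1}}+d|S|\sum_{j<m}3^{-K_j}e^{-d/(18F_{j+1})}.$$

By (8), the first two terms total at most
$$|S|^2F_{m+1}^{-1/3}\le|S|^2\exp\big(-\tfrac13(\log(d/3))^{A+1}\big).$$

The sum has fewer than $d$ terms. A term with $d\ge F_{j+1}^2$ is at most $e^{-\sqrt d/18}$. For any other term, $(\log d)^{A+1}\le(2\log F_{j+1})^{A+1}\le K_j$, so the term is at most $\exp(-(\log d)^{A+1})$. Thus
$$\alpha(U_S,U_{S'})\le C|S|^2\exp(-2(\log d)^A).$$
Since $\alpha\le\alpha^{1/2}$, part (i) follows.

(ii) Condition on everything except the Gaussian noises and the fresh site variables of layer 1. Then $U_i$ and $U_j$ are independent. Each is uniform or is a normal variable of variance $R_1^{-2}$ reduced modulo $1$. Its density is at most $1+R_1/\sqrt{2\pi}\le R_1$. $\square$

## 5 Distance to finitely dependent sequences

Let $\operatorname{sg}(t)=1$ on $[0,1/2)$ and $\operatorname{sg}(t)=-1$ on $[1/2,1)$. Put $\xi_i=\operatorname{sg}(U_i)$.

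Define sets $\mathcal C_m\subset[0,K_m)$ by $\mathcal C_1=\{0,\dots,K_1-1\}$ and
$$\mathcal C_{m+1}=\bigcup_{0\le k<\lfloor K_{m+1}/(20F_m)\rfloor}(20F_mk+\mathcal C_m).$$
Since $F_m=K_{m+1}^{1/4}$, we have $|\mathcal C_m|\ge K_m^{2/3}$ for all $m$. For $m\le M$, a translate of $\mathcal C_M$ is a disjoint union of sets $u+\mathcal C_m$, which we call its *$m$-cells*. Their offsets $u$ are at least $20F_m$ apart.

Fix $M$ and $n$, and realize $U$ from an input $Y$ of law $\mu_M$. Let $\bar Y_j=\lfloor R_0Y_j\rfloor/R_0$. Set $W_j=\bar Y_j$ if a family of layer $M$ reads the site $j$, and $W_j=*$ otherwise. Put
$$W=(W_j:\ -6F_M\le j\le n+6F_M).$$
By (12), $P(W_j\ne*)\le1/R_M$. Hence
$$H(W_j)\le\eta_M,\qquad\text{where }\eta_M\to0\text{ as }M\to\infty.\tag{15}$$

Although $W$ has little entropy, two realizations with independent $W$ are almost uncorrelated.

**Lemma 5.1** *Couple two versions of this construction, the second marked by primes, in any way that makes $W$ and $W'$ independent. Then, for every integer $s$ with $-K_M<s\le n$,*
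$$\frac1{|\mathcal C_M|}\sum_{i\in s+\mathcal C_M}E\,\xi_i\xi_i'\le\frac{50}{R_0}.$$

**Proof.** Write $\mathcal C=s+\mathcal C_M$.

*Ancestors.* Starting from $i\in\mathcal C$, follow inheritance through layers $1,2,\dots$ for as long as possible. The site reached after $m$ layers is the $m$-th ancestor of $i$. For $i$ in an $m$-cell $u+\mathcal C_m$, the $(m-1)$-th ancestor lies in $T_u=[u-K_m,u+2K_m)$, and the $m$-th lies within $5F_m$ of $u$.

Call $i$ *good* if it has an $M$-th ancestor $a(i)$ and, for each $m\le M$, the set $T_u$ of its $m$-cell is not spoiled in layer $m$. The $(m-1)$-th ancestor is independent of layer $m$. So Lemma 3.1 gives
$$P(i\text{ is not good})\le\sum_m\Big(\frac7{R_m}+\frac{9K_m^4}{F_m}\Big)\le\frac8{R_0}.$$

Distinct good sites have distinct $M$-th ancestors. Indeed, suppose their ancestors first coincide after $m$ layers. By the spacing of the cells, the sites lie in the same $m$-cell. The blocks read in layer $m$ are disjoint. So the two distinct $(m-1)$-th ancestors use the same coordinate of the same word, through two different children. Then $T_u$ is spoiled, a contradiction.

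*A short description.* For each $m\le M$ and each $m$-cell, note whether $T_u$ is spoiled, and list by priority the children of layer $m$ in $T_u^-$. For each child give its position, its mask, and either the address at which its family reads or the fact that it does not read. Let $D$ be the collection of these lists.

By (12), a list in layer $m$ has mean length at most $4R_m$, so its length has entropy at most $1+4R_m$. Each entry has at most $4K_m(4F_m+2)|\Gamma_m|$ possible values. The list therefore has entropy at most $K_m^{3/5}$. There are at most $|\mathcal C|K_m^{-2/3}$ cells of order $m$, so
$$H(D)\le|\mathcal C|\sum_mK_m^{-1/15}\le\frac{|\mathcal C|}{4R_0^2}.\tag{16}$$

The variable $D$ determines the good sites. For each good $i$, it also determines $a(i)$ and the sum $\gamma(i)$ of the mask coordinates met along the way. For such $i$,
$$U_i=Y_{a(i)}+\gamma(i)+g_i.$$
Given all choices in the layers except the noises, $Y_{a(i)}$ is uniform and $g_i$ is an independent centered normal variable with $E|g_i|\le1/R_0$.

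Put $\zeta_i=\operatorname{sg}(W_{a(i)}+\gamma(i))$ for good $i$, and $\zeta_i=0$ otherwise. At a good site, $\xi_i\ne\zeta_i$ requires $Y_{a(i)}+\gamma(i)$ to lie within $|g_i|+1/R_0$ of $\{0,1/2\}$. This has probability at most $8/R_0$. Therefore $E|\xi_i-\zeta_i|\le24/R_0$, and
$$E\,\xi_i\xi_i'\le E\,\zeta_i\zeta_i'+48/R_0.\tag{17}$$

*Independent signs.* All $M$-th ancestors lie in $J=[s-5F_M,s+5F_M]$. On $J$, replace each $*$ in $W'$ by a fresh uniform element of $R_0^{-1}\mathbb Z/\mathbb Z$. The set of sites read is independent of $Y'$. So, by (14), the resulting array is within
$$(11F_M)^2F_{M+1}^{-1/2}\le1/(2R_0)$$
of the uniform law in total variation. A maximal coupling, using only this array and fresh randomness, gives an i.i.d. uniform array $\tilde Y$ independent of $W$. Except on an event of probability at most $1/(2R_0)$, it agrees with $W'$ at all sites of $J$ that are read.

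Let $\Delta=(D,D')$. For a fixed value $\delta$ of $\Delta$, use the good sites, ancestors and masks prescribed by $\delta$ to define
$$\Phi_\delta=\sum_i\operatorname{sg}\big(W_{a(i)}+\gamma(i)\big)\operatorname{sg}\big(\tilde Y_{a'(i)}+\gamma'(i)\big).$$
The sum is over the sites that are good in both versions and have $W_{a(i)}\ne*$.

The $a'(i)$ are distinct and $R_0$ is even. Hence, given $W$, the variable $\Phi_\delta$ is a sum of at most $|\mathcal C|$ independent fair signs. Lemma 2.3 and (16) give $E\Phi_\Delta\le|\mathcal C|/R_0$.

Outside the exceptional event, $\Phi_\Delta=\sum_i\zeta_i\zeta_i'$. Thus $\sum_iE\,\zeta_i\zeta'_i\le2|\mathcal C|/R_0$, and (17) completes the proof. $\square$

**Theorem 5.1** *Let $0<\varepsilon<1/2$ and suppose $R_0\ge100/\varepsilon^2$. For each integer $\nu\ge1$ there is $n_0$ with the following property. If $n\ge n_0$, and $Z_1,\dots,Z_n$ are $\nu$-dependent, take values $\pm1$ and are coupled with $U$ in any way, then*
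$$\frac1n\sum_{i=1}^nP(\xi_i\ne Z_i)\ge\frac12-\varepsilon.$$

**Proof.** Choose an integer $p\ge4\nu/\varepsilon$. By (15), choose $M$ with $2(2p\eta_M)^{1/2}\le\varepsilon/2$. Let $n\ge n_0=\max\{p,13F_M\}$, so that $H(W)\le2n\eta_M$.

Extend the probability space to carry the input $Y$ and the $M$ layers producing $U$. Lemma 2.2 gives $Z^*$, independent of $W$, with
$$\frac1n\sum_{i=1}^nE|Z_i-Z_i^*|\le\varepsilon.\tag{18}$$

Take two versions of the whole construction that are conditionally i.i.d. given $Z^*$. Since the conditional law of $W$ does not depend on $Z^*$, the variables $W$ and $W'$ are independent. Also, for every $i\in\mathbb Z$,
$$E\,\xi_i\xi_i'=E\big[E(\xi_i\mid Z^*)^2\big]\ge0.$$
For $1\le i\le n$ this quantity is at least $(E\,\xi_iZ_i^*)^2$.

Each $i\in[1,n]$ belongs to exactly $|\mathcal C_M|$ of the $n+K_M$ translates in Lemma 5.1. Summing that lemma over them gives
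$$\Big(\frac1n\sum_{i=1}^nE\,\xi_iZ_i^*\Big)^2\le\frac1n\sum_{i=1}^nE\,\xi_i\xi'_i\le\frac{n+K_M}n\cdot\frac{50}{R_0}\le\varepsilon^2.$$
By (18), $n^{-1}\sum E\,\xi_iZ_i\le2\varepsilon$. Finally, $P(\xi_i\ne Z_i)=(1-E\,\xi_iZ_i)/2$. $\square$

## 6 Random fields and frequency polygons

Let $I_{\mathbf n}=\{\mathbf i\in\mathbb Z^N:1\le i_k\le n_k,\ k=1,\dots,N\}$ and $\hat{\mathbf n}=n_1\cdots n_N$. For a probability density $f$ on $\mathbb R$, let $q_f$ be its quantile function and let $x_0=q_f(1/2)$ be its median.

**Theorem 6.1** *Let $N\ge1$, $A\ge2$ and $0<\varepsilon<1/2$, and let $f$ be a probability density. There is a strictly stationary field $\{X_{\mathbf i}\}$ on $\mathbb Z^N$, with marginal density $f$, having the following properties.*

*(i) It satisfies (1) with $h(n,m)=\min\{n,m\}$ and with $\varphi$ given by (5).*

*(ii) For $\mathbf i\ne\mathbf j$, the pair $(X_{\mathbf i},X_{\mathbf j})$ has a density bounded by $Cf(x)f(y)$, with $C$ independent of $\mathbf i$ and $\mathbf j$.*

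*(iii) For every $\nu$ there is $n_0$ such that, if $n_1\ge n_0$, every coupling of $X$ with a real $\nu$-dependent field $X^*$ on $I_{\mathbf n}$ satisfies*
$$\frac1{\hat{\mathbf n}}\sum_{\mathbf i\in I_{\mathbf n}}P\big(\mathbf 1\{X_{\mathbf i}<x_0\}\ne\mathbf 1\{X^*_{\mathbf i}<x_0\}\big)\ge\frac12-\varepsilon.$$

*(iv) Neither $X$ nor the two-valued field $\mathbf 1\{X_{\mathbf i}<x_0\}$, which also satisfies (i), has the law of a field of the form (4). In particular, neither is isomorphic to a Bernoulli shift.*

**Proof.** Take $R_0\ge100/\varepsilon^2$. Put independent versions of $U$ on the lines parallel to the first axis, and set $X_{\mathbf i}=q_f(U_{\mathbf i})$. This field is strictly stationary with marginal density $f$. Since $q_f$ is strictly increasing, $X_{\mathbf i}<x_0$ exactly when $U_{\mathbf i}<1/2$.

For (i), let $S_l$ and $S'_l$ be the parts of $S$ and $S'$ on a line $l$. Apply Lemma 2.1 and Theorem 4.1(i), and note that $\sum_l\min\{|S_l|,|S_l'|\}\le\min\{|S|,|S'|\}$.

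Part (ii) follows from Theorem 4.1(ii). Part (iii) is Theorem 5.1 applied to each line.

For (iv), suppose that the two-valued field has the form (4), as it does if $X$ does. Its value at the origin equals a function of finitely many $e_{\mathbf j}$, except on an event of probability less than $1/2-\varepsilon$. The translates of that function form a finitely dependent field, which contradicts (iii). $\square$

**Remark 6.1.** Since $\alpha\le\alpha^\delta$ for $0<\delta\le1$, the same field satisfies
$$\alpha(X_S,X_{S'})\le C_{\delta,\rho}\min\{|S|,|S'|\}^\delta\operatorname{dist}(S,S')^{-\rho}$$
for all $\delta>0$ and $\rho>0$. So no positive power of the cardinality, combined with any polynomial rate, implies (4).

**Example 6.1.** Let $f$ be the standard normal density. By (i) and (ii), the field satisfies Assumptions 1, 2 and 2\* of Carbon (2007), and both of his mixing conditions for every $\rho$. With the bin widths of his Example 5.1, it meets the hypotheses of his theorems on the integrated error, the variance and the uniform convergence of the frequency polygon. By (iv), no theorem that assumes (4) applies to it.

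**Example 6.2.** Fix $p$ and let each $n_k$ be a multiple of $2p$. Consider the separated blocks used by Tran (1990) and Carbon (2007),
$$\{\mathbf i:\ 2j_kp<i_k\le(2j_k+1)p,\ k=1,\dots,N\}.$$
Couple their contents in any way with independent blocks, and extend these by a constant to all of $I_{\mathbf n}$. The result is finitely dependent, with a range depending only on $p$ and $N$. Off the blocks, the probability in (iii) is exactly $1/2$. So, for large $n_1$, an expected proportion at least $1/2-2^N\varepsilon$ of the observations in the blocks is moved across the median. This holds for every fixed $p$.
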